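# A short coupling proof of the restocking threshold theorem for the vehicle routing problem with stochastic demands and time windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vehicle that serves random demands along a planned route may benefit from reloading before it runs out of stock. Zhang, Lam and Chen (2016) showed that, with soft time windows, the optimal reloading decision at a given customer and departure time is determined by a threshold on the remaining load. In their model, demands are splittable and smaller than the vehicle capacity, travel times are metric, and waiting costs no more per unit time than driving. Their argument relies on three lemmas about a dynamic programming value function. In this paper, the theorem is proved under the same assumptions by one deterministic comparison of two vehicles. The vehicle with the larger load imitates the other, and reloads whenever the other alone has a route failure. It is then never later at any customer. The same proof covers dependent demands, with thresholds that depend on the observed demands, and any cost that is non-decreasing in the arrival and service times. A small example shows that the bound on the waiting cost cannot be raised.

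## 1. Introduction

In the vehicle routing problem with stochastic demands and time windows (VRPSD-TW), routes are planned before the customer demands are known. A route failure occurs when a demand turns out to exceed the load on board, and it forces a round trip to the depot. Under a preventive restocking (PR) policy, the vehicle may also pass through the depot between two customers in order to avoid a later failure.

Zhang et al. (2016) studied the PR policy for a recourse model (**RM**), whose objective is the expected cost of travel, waiting and tardiness. Their main result, Theorem 1, states that for each customer and departure time it is optimal to restock when the remaining load is at most a threshold, and to proceed otherwise. They stated a parallel result, Theorem 2, for a model (**PM**) that maximizes the sum of the on-time delivery probabilities.

The substance of the theorem is that extra load never does harm. This needs proof for two reasons. A vehicle that reaches a customer with less load may leave with more, because a failure refills it. Also, a vehicle that avoids a failure reaches later customers earlier and may pay more for waiting.

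This paper simplifies the argument in two respects. Firstly, the analysis of the value function is replaced by an explicit imitation rule, which is checked in two cases for a fixed sequence of demands. No costs, expectations or minima appear in this check. Secondly, the costs enter only at the end, through the fact that elapsed time is driving time plus waiting time. As a result, the theorems for **RM** and **PM** follow from the same lemma.

Section 2 reviews the earlier arguments. Section 3 describes the model. Section 4 states the results, whose complete proofs are in Appendix A. Section 5 gives an example on the role of the waiting cost, and Section 6 concludes.

## 2. Literature review

Without time windows, the threshold structure of optimal restocking is due to Yee and Golden (1980); see also Yang et al. (2000). The usual proof shows by backward induction that the expected remaining cost is non-increasing in the load. It uses the triangle inequality to bound the benefit of a full load by the cost of a round trip to the depot. A recent proof of this monotonicity, also by backward induction and without time windows, is given by Legault et al. (2025, Lemma 1). Florio et al. (2023) extended optimal restocking to a Bayesian model of correlated demands.

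With time windows, Chang (2005) and Lei et al. (2011) considered recourse without preventive restocking. Zhang et al. (2016) introduced the optimal expected remaining cost $f_j(q,d)$ of a PR policy, for a vehicle leaving customer $j$ with load $q$ at time $d$. In the notation of Section 3, they reach the threshold theorem through three lemmas: 1. $d+f_j(q,d)$ is non-decreasing in $d$; 2. it is optimal for a full vehicle to proceed directly; and 3. $f_j(q,d)\le 2t_{j,0}+f_j(Q,d+2t_{j,0})$.

None of these three statements is invoked or proved below, but two ideas behind them are retained. Setting a failure trip against a restocking trip goes back to the work without time windows and underlies the third lemma. Combining cost with clock time is suggested by the first. In addition, letting one controlled system imitate another on the same sample path is a standard technique in the control of queues (Liu et al. 1995). The contribution of this paper is the imitation rule for the VRPSD-TW and the short proof that it gives.

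## 3. Model formulation

The model is that of Zhang et al. (2016, Sections 3 and 4.1). A planned route $\tau=(0,1,\dots,n,0)$ is fixed, where $0$ is the depot. The following notation is used:

| Symbol | Meaning |
|---|---|
| $Q$ | vehicle capacity |
| $t_{i,k}$ | travel time, and travel cost, between vertices $i$ and $k$ |
| $D_i$ | demand of customer $i$ |
| $[a_i,b_i]$ | time window of customer $i$ |
| $\lambda_{1i},\ \lambda_{2i}$ | unit penalties for waiting and for tardiness at customer $i$ |
| $A_i,\ q_i$ | time and load on arrival at customer $i$ |
| $S_i,\ u_i$ | time and load when customer $i$ has been fully served |
| $W_i=[a_i-A_i]^+$ | waiting time at customer $i$, where $[x]^+=\max\{x,0\}$ |
| $P_i=[S_i-b_i]^+$ | tardiness at customer $i$ |

The assumptions are: 1. travel times are deterministic, non-negative and symmetric, and satisfy the triangle inequality; 2. demands are independent and splittable, with values in $\{1,\dots,R\}$, where $R<Q$; 3. $D_i$ is revealed at time $\max\{A_i,a_i\}$; 4. service takes no time; and 5. $0\le\lambda_{1i}\le 1$ and $\lambda_{2i}\ge 0$.

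The vehicle *fails* at customer $i$ if $D_i>q_i$. It then delivers what it has, fetches a full load from the depot and completes the delivery. Thus

$$
(S_i,u_i)=\begin{cases}\big(\max\{A_i,a_i\},\ q_i-D_i\big), & \text{if } D_i\le q_i,\\[2pt] \big(\max\{A_i,a_i\}+2t_{i,0},\ q_i+Q-D_i\big), & \text{if } D_i>q_i.\end{cases}\tag{1}
$$

After serving customer $i<n$, the vehicle decides whether to *proceed* or to *restock*:

$$
(A_{i+1},q_{i+1})=\begin{cases}\big(S_i+t_{i,i+1},\ u_i\big), & \text{if it proceeds},\\[2pt] \big(S_i+t_{i,0}+t_{0,i+1},\ Q\big), & \text{if it restocks}.\end{cases}\tag{2}
$$

After customer $n$, it returns to the depot. All loads lie in $\{0,\dots,Q\}$.

Suppose that the vehicle leaves customer $j<n$ at time $S_j=d$ with load $u_j=q$. Let $T$ be its total driving time from then on, including all depot trips. Its cost in **RM** from $j$ onward is

$$
C=T+\sum_{i=j+1}^{n}\big(\lambda_{1i}W_i+\lambda_{2i}P_i\big).\tag{3}
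$$

A *policy* from this starting point specifies each decision as a function of the demands observed so far. There are finitely many policies, so all minima below are attained.

## 4. Preventive restocking policy

### 4.1 Preventive restocking policy for RM

Let $H_j(q,d)$ be the minimum of $\mathrm{E}(C)$ over the policies that proceed at $j$. Let $H'_j(d)$ be the minimum over those that restock at $j$. By Eq. (2), the latter does not depend on $q$.

These are the two quantities compared by Zhang et al. (2016). To see this, put $f_j(q,d)=\min\{H_j(q,d),H'_j(d)\}$ and $f_n(q,d)=t_{n,0}$, and condition on the next demand. The rest of the policy can be chosen separately for each value of that demand. By independence, the remaining problem depends only on the load and the time. Hence

$$
\begin{aligned}
H_j(q,d)&=t_{j,j+1}+G_{j+1}(q,\ d+t_{j,j+1}),\\
H'_j(d)&=t_{j,0}+t_{0,j+1}+G_{j+1}(Q,\ d+t_{j,0}+t_{0,j+1}),
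\end{aligned}\tag{4}
$$

where $G_i(q_i,A_i)=\mathrm{E}\big(2t_{i,0}\mathbf 1\{D_i>q_i\}+\lambda_{1i}W_i+\lambda_{2i}P_i+f_i(u_i,S_i)\big)$. Writing out the expectation gives their Eqs. (20)-(22). The recursion is shown only to match the two formulations and plays no part in the proofs.

The threshold theorem rests on the following lemma. Both are proved in Appendix A.

**Lemma 1** Let two vehicles X and Y leave customer $j<n$ at the same time and proceed directly to $j+1$, with X carrying at least as much as Y. For every policy of Y, there is a policy of X such that, on every common realization of the demands,

$$
A_i^X\le A_i^Y\quad\text{and}\quad S_i^X\le S_i^Y,\qquad i=j+1,\dots,n.
$$

**Theorem 1** (Zhang et al. 2016) Under assumptions 1-5, for each customer $j<n$ and departure time $d$, there is a threshold $h_j\in\{-1,0,\dots,Q\}$ with the following property. The expected cost from $j$ onward is minimized by proceeding directly to $j+1$ if the remaining load satisfies $q>h_j$, and by restocking if $q\le h_j$.

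The threshold can be taken as the largest $q$ with $H_j(q,d)>H'_j(d)$. If there is no such load, then $h_j=-1$ and the vehicle always proceeds.

### 4.2 Preventive restocking policy for PM and other objectives

Lemma 1 refers neither to the costs nor to the demand distribution. It therefore gives the following more general statement.

**Theorem 2** Let the vehicle move according to Eqs. (1) and (2), with travel times satisfying assumption 1, and let the demands have any joint distribution on $\{1,\dots,R\}^n$, $R<Q$. Fix a customer $j<n$, a departure time $d$ and the demands observed up to $j$. Suppose that the objective is to minimize the conditional expectation of $\Phi(A_{j+1},S_{j+1},\dots,A_n,S_n)$, where $\Phi$ is real-valued and non-decreasing in each argument. Then there is a threshold $h_j$ such that proceeding is optimal if $q>h_j$ and restocking is optimal if $q\le h_j$. For independent demands, $h_j$ does not depend on the observed demands.

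The choice $\Phi=-\sum_{i>j}\mathbf 1\{S_i\le b_i\}$ gives the objective of **PM**, and hence Theorem 2 of Zhang et al. (2016). The same holds if on-time delivery is defined by the strict inequality $S_i<b_i$.

## 5. Illustrative example

This section examines the role of the waiting cost. Consider the last three customers $j$, $j+1$ and $n=j+2$ of a route. All travel times between distinct vertices are 1, all demands are 1, and $Q=2$. The vehicle leaves $j$ at time $d=0$. The last time window opens at $a_n=5$, and all windows close late enough that tardiness is impossible. Two settings are compared:

- Setting I: $a_{j+1}=0$ and $\lambda_{1n}=\lambda>1$, which violates assumption 5.
- Setting II: $a_{j+1}=2$, $\lambda_{1,j+1}=0$ and $\lambda_{1n}=1$, which satisfies all the assumptions.

Only two decisions remain, one at $j$ and one at $j+1$. Their costs follow from Eqs. (1)-(3) and are listed in Table 1.

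Table 1 Cost from customer $j$ onward (the minimum over the decision at $j+1$ is in bold)

| Decision at $j$ | I: then proceed | I: then restock | II: then proceed | II: then restock |
|---|---|---|---|---|
| Proceed with $q=0$ | $5+\lambda$ | $\mathbf{6}$ | $\mathbf{5}$ | $6$ |
| Restock | $4+2\lambda$ | $\boldsymbol{5+\lambda}$ | $\mathbf{6}$ | $\mathbf{6}$ |
| Proceed with $q=1$ | $5+3\lambda$ | $\boldsymbol{4+2\lambda}$ | $7$ | $\mathbf{5}$ |

In Setting I, $6<5+\lambda<4+2\lambda$. An empty vehicle strictly prefers to proceed, whereas a vehicle with one unit strictly prefers to restock. The conclusion of Theorem 1 thus fails for every $\lambda>1$, so the bound 1 in assumption 5 cannot be raised.

In Setting II, even an empty vehicle strictly prefers to proceed, because it can wait free of charge at $j+1$. The value $h_j=-1$ is therefore needed in Theorem 1.

## 6. Conclusions

The threshold theorem for the VRPSD-TW has been derived from one comparison of two vehicles: a vehicle that starts with more load can always avoid being later. When waiting costs no more than driving, being earlier is never more expensive, and the threshold follows. The same comparison covers the on-time delivery objective and dependent demands. It does not describe how the threshold varies with the departure time, and the computation of the threshold still relies on the recursion in Eq. (4).

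## Appendix A. Proofs

**Proof of Lemma 1.** Let X use the following rule after each customer $i$ with $j<i<n$:

> If Y failed at $i$ and X did not, restock. Otherwise, take the same decision as Y.

This is a policy, since the loads and decisions of Y can be computed from the demands observed so far.

Fix the demands. The claim is that X reaches each customer $i>j$ no later than Y and with no less load:

$$
A_i^X\le A_i^Y,\qquad q_i^X\ge q_i^Y.\tag{A.1}
$$

This holds at $i=j+1$. Suppose that it holds at $i$. Then $\max\{A_i^X,a_i\}\le\max\{A_i^Y,a_i\}$, and X cannot fail at $i$ unless Y does. There are two cases.

*Both vehicles fail, or neither does.* Eq. (1) gives $S_i^X\le S_i^Y$ and $u_i^X\ge u_i^Y$. If $i<n$, the vehicles take the same decision, so Eq. (2) gives (A.1) at $i+1$.

*Only Y fails.* Eq. (1) gives $S_i^X+2t_{i,0}\le S_i^Y$. If $i<n$, then X restocks, so $q_{i+1}^X=Q\ge q_{i+1}^Y$. Whichever decision Y takes,

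$$
A_{i+1}^X=S_i^X+t_{i,0}+t_{0,i+1}\ \le\ S_i^X+2t_{i,0}+t_{i,i+1}\ \le\ S_i^Y+t_{i,i+1}\ \le\ A_{i+1}^Y,
$$

where the first and last inequalities use the triangle inequality.

Thus (A.1) holds at every $i>j$, and in both cases $S_i^X\le S_i^Y$. ∎

**Proof of Theorem 1.** From time $d$ until its final return at time $S_n+t_{n,0}$, the vehicle is either driving or waiting. Hence $T=S_n+t_{n,0}-d-\sum_{i>j}W_i$, and Eq. (3) becomes

$$
C=S_n+t_{n,0}-d-\sum_{i>j}(1-\lambda_{1i})[a_i-A_i]^+ +\sum_{i>j}\lambda_{2i}[S_i-b_i]^+ .\tag{A.2}
$$

Since $\lambda_{1i}\le1$ and $\lambda_{2i}\ge0$, this is non-decreasing in every $A_i$ and $S_i$.

Let $q\ge\tilde q$. Start Y with load $\tilde q$ and a policy attaining $H_j(\tilde q,d)$. Start X with load $q$ and the policy of Lemma 1. Then $C^X\le C^Y$ on every realization, so

$$
H_j(q,d)\le \mathrm{E}(C^X)\le \mathrm{E}(C^Y)=H_j(\tilde q,d).
$$

The cost of proceeding is therefore non-increasing in the load, while the cost $H'_j(d)$ of restocking is constant. Consequently, the loads with $H_j(q,d)>H'_j(d)$ form a set $\{0,\dots,h_j\}$, with $h_j=-1$ if the set is empty. Restocking is optimal on this set and proceeding is optimal outside it. ∎

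**Proof of Theorem 2.** After Eq. (A.2), the preceding proof uses only Lemma 1, which holds for every realization, and the fact that $C$ is a non-decreasing function of the times $A_i$ and $S_i$. It therefore applies with $\Phi$ in place of $C$ and with expectations conditional on the observed demands. For independent demands, this conditioning does not change the distribution of the remaining demands. ∎
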